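# Exact Balance of Under/Overestimation of State/Action Values in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Tang and Yao observed that a value estimated through the Bellman equation tends to fall on one side of the truth more often than on the other. We ask whether this imbalance can be made exactly zero with a fixed number $m$ of observations per state-action pair, and at what cost in accuracy. For a fixed policy, there is no cost to first order. We construct a randomised estimator that underestimates with probability exactly $1/2$ in every finite discounted MDP and for every $m$. It is asymptotically equivalent to the usual estimator, and its finite-sample error is minimax optimal up to logarithmic factors. It also yields confidence intervals with exact coverage and asymptotically efficient width. For the optimal value, exact balance is incompatible with accuracy. Once $m$ is large enough for accuracy $\varepsilon$, the least achievable imbalance is $\exp(-\Theta(m\varepsilon^2(1-\gamma)^3))$.

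## 1 Introduction

A reinforcement learning (RL) agent acts on estimated values, so the direction of its errors matters as well as their size. Most work on this direction concerns the mean error, which can come from cycles in the dynamics [1, 2] or from the max operator [3].

Zhang, Tang and Yao [4] drew attention to the *probability* of erring in each direction. In their chain experiment, the value is underestimated in 74% of runs with 20 observations per state-action pair, and still in 56% with 400. An agent comparing two close policies can then do worse than a coin toss. They suggested reshaping rewards or collecting more data to reduce this effect.

This paper asks whether a different estimator can remove the effect altogether. Balance alone is easy: toss a coin between a very small and a very large number. The problem is to be exactly balanced in every environment while remaining accurate.

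Existing methods stop short of this. Classical constructions of exact, optimal median-unbiased estimators with nuisance parameters rely on exponential-family structure [5] that a value does not generally have. General median corrections [6] and recent distributional expansions for Q-learning [7] are asymptotic. Confidence intervals for values are typically conservative [8] or asymptotically calibrated [9]. McCormack [10] characterises when exactly unbiased multinomial tests exist, but existence alone does not provide an accurate estimator. On the negative side, Hirano and Porter [11] rule out locally asymptotically median-unbiased estimators of non-differentiable quantities such as a maximum. Their result does not say how small the imbalance can be at a given sample size.

We answer the question for both kinds of value. Let $H=1/(1-\gamma)$.

- **Fixed policies (Theorem 3.8).** Any prescribed probability of underestimation can be attained exactly, at every sample size. The balanced estimator differs from the usual one by $o_p(m^{-1/2})$, and has mean squared error $\tilde O(H^3/m)$ uniformly over MDPs. This holds even though no mean-unbiased estimator exists.
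- **Optimal values (Theorems 4.1 and 4.2).** The least imbalance of an estimator with accuracy $\varepsilon$ is $\exp(-\Theta(m\varepsilon^2/H^3))$. In particular, at accuracy of order $m^{-1/2}$, the worst-case imbalance stays bounded away from zero however much data is collected.

Our construction borrows three ideas. The first is Wilson's cycle popping [12, 13]. The second is to remove an inversion bias by adding a determinant-weighted sample, as Dereziński, Warmuth and Hsu did for least squares [14]. The third is to reproduce a Gaussian probability by betting, as in the game-theoretic central limit theorem [15]. Related bets give confidence intervals for bounded means [16, 17]. We arrange the bets so that their outcome is a distribution function, from which the estimate is drawn.

Section 2 fixes the setting, Section 3 treats fixed policies, and Section 4 treats optimal values. Section 5 illustrates the construction on the chain of [4].

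## 2 Preliminaries

Consider a finite MDP $(S,A,P,R,\gamma)$ with $n=|S|$, rewards $R(s,a,s')\in[0,1]$ and $\gamma\in(0,1)$. Both $P$ and $R$ are unknown. As in the experiments of [4], the data are $m$ independent observations of the next state and reward for each state-action pair. Estimators may use private random numbers.

Fix a deterministic policy $\pi$ and a start state $s_1$, and write $V=V^\pi(s_1)\in[0,H]$. An action value $Q^\pi(s,a)$ with $a\ne\pi(s)$ is the value of an extra start state that uses the observations of $(s,a)$, so it needs no separate treatment.

The *plug-in estimate* $\hat V$ solves the Bellman equation with empirical transitions and rewards. Let $G=(I-\gamma P^\pi)^{-1}$. The delta method gives $\sqrt m(\hat V-V)\Rightarrow\mathcal N(0,\sigma^2)$, where

$$\sigma^2=\sum_s G(s_1,s)^2\,\mathrm{Var}_{s'}\big[R(s,\pi(s),s')+\gamma V^\pi(s')\big].$$

This is the efficient variance, since $\hat V$ is the maximum likelihood estimate.

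The *imbalance* of an estimator $\tilde V$ is the least $\eta\ge0$ such that, in every MDP with the given $S,A,\gamma$,

$$\Pr(\tilde V<V)\le\tfrac12+\eta\qquad\text{and}\qquad\Pr(\tilde V>V)\le\tfrac12+\eta.$$

In the absence of atoms, this is the worst-case magnitude of the skewness indicator $\mathrm{CDF}_{\tilde V}(V)-0.5$ of [4]. The same definition applies to the optimal value $V^*=V^*(s_1)$.

One example will recur. An action pays 1, moves to an absorbing zero-reward state with probability $p$, and otherwise stays where it is. Repeating it has value

$$v(p)=\frac1{1-\gamma+\gamma p}.\tag{1}$$

The expectation of any estimator is a polynomial in $p$, so none is mean-unbiased. Exact balance also requires randomisation. For a deterministic estimator, the event $\tilde V<v(p)$ is a fixed set of samples on some interval of $p$. The probability of this set is a polynomial equal to 0 or 1 at $p=0$, so it cannot be constantly $1/2$.

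We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Exact Balance of Estimated State Values

The analysis has three steps. We first turn the data into bounded independent variables with mean exactly $V$. We then turn these into an estimate with an exactly prescribed probability of underestimation. Finally, we bound its error.

### 3.1 Reducing to a Bounded Mean

Choose integers $\lambda=\lambda_m$ with $2\le\lambda\le2+\ln m$ that tend to infinity, as slowly as desired. Put

$$\ell=\lceil H\ln(n\lambda)\rceil,\qquad b=\lambda\ell.$$

Divide the observations of the pairs $(s,\pi(s))$ into $J=\lfloor m/(\ell+b)\rfloor$ blocks. In a block, each state has a *stack* of $\ell$ observations and $b$ *ordinary* observations. A *layer* consists of one observation per state.

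Mark each stacked observation independently with probability $1-\gamma$. An unmarked observation is an arrow to the observed next state, and a marked one is an arrow to an artificial root. While the top arrows contain a cycle, remove the observations on that cycle. The block *succeeds* if this process ends without emptying a stack.

**Lemma 3.1 (Cycle popping [12, 13]).** *With infinite i.i.d. stacks, the process ends almost surely, and the removed cycles do not depend on the order of removal. The final top layer is independent of the removed cycles. Its law is that of an initial top layer conditioned to have no cycle of arrows.*

For a successful block, ignore the marks and compute the plug-in estimate from the final top layer and the $b$ ordinary layers. Divide it by $H$ to obtain $Y\in[0,1]$.

**Lemma 3.2.** *A block succeeds with probability at least $1-1/\lambda$, and $\mathbb E[Y\mid\text{success}]=V/H$.*

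*Proof.* A marked observation is never removed. Failure therefore requires a stack with no mark, which has probability at most $n\gamma^\ell\le1/\lambda$.

A layer $o$ defines a map $S\to S$, with zero-one transition matrix $P_o$. The cycles of this map are disjoint, so the probability that each contains a mark is

$$w(o)=\prod_{\text{cycles }\mathcal C}(1-\gamma^{|\mathcal C|})=\det(I-\gamma P_o).$$

Imagine the stacks extended to infinite ones. Success depends only on the removed cycles. By Lemma 3.1, the final layer given success has density $w/\mathbb Ew$ relative to an ordinary layer. Hence

$$H\,\mathbb E[Y\mid\text{success}]=\frac{\mathbb E[w(o^0)\hat V]}{\mathbb E[w(o^0)]},$$

where $\hat V$ on the right is computed from independent ordinary layers $o^0,\dots,o^b$.

Permuting the observations of any one state does not change $\hat V$. We may therefore replace $w(o^0)$ by its average over the $(b+1)^n$ ways to choose one observation per state. By multilinearity, this average is $\det(I-\gamma\hat P^\pi)$.

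By Cramer's rule, $\det(I-\gamma\hat P^\pi)\hat V$ is the same determinant with column $s_1$ replaced by the empirical mean rewards. Both determinants have independent, unbiased rows, so their expectations are the corresponding true determinants. The ratio of these is $V$. □

Discard the failed blocks. Conditionally on which blocks succeed, we have i.i.d. variables $Y_1,\dots,Y_K\in[0,1]$ with mean $\mu=V/H$. Let $d^2$ be their variance.

### 3.2 Turning a Mean into Exact Quantiles

Put $j=\lfloor K^{3/4}/4\rfloor$ and $k=K-2j\ge K/2$. The last $2j$ variables provide the scale estimate

$$\hat d^{\,2}=K^{-1/4}+\frac1{2j}\sum_{i=1}^j(Y_{k+2i-1}-Y_{k+2i})^2,$$

with $\hat d=1$ if $j=0$. By Hoeffding's inequality, with probability at least $1-Ce^{-cK^{1/4}}$,

$$d^2\le\hat d^{\,2}\le d^2+2K^{-1/4}.\tag{2}$$

**Definition 3.3.** Fix $\alpha\in(0,1)$. For $1\le i\le k$ and $x\in[0,1]$, let

$$c_i=\frac1{\hat d\sqrt{k-i+1}},\qquad \beta_i(x)=\min\{c_i\,\varphi(\Phi^{-1}(x)),\;x,\;1-x\}.$$

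For $t\in[0,1]$, set $M_0(t)=\alpha$ and

$$M_i(t)=M_{i-1}(t)+\beta_i(M_{i-1}(t))\,(t-Y_i).\tag{3}$$

Draw an independent uniform $U\in[0,1]$. Define $\tilde\mu_\alpha$ to be $-1/(K+1)$ if $U<M_k(0)$, to be $1+1/(K+1)$ if $U>M_k(1)$, and otherwise to be the least solution of $M_k(t)=U$. The value estimate is $\tilde V_\alpha=H\tilde\mu_\alpha$.

**Lemma 3.4.** *Each $M_i(t)$ lies in $[0,1]$, is continuous in $t$, and is non-decreasing in both $t$ and $\alpha$. Moreover,*

$$\Pr(\tilde\mu_\alpha<\mu)=\Pr(\tilde\mu_\alpha\le\mu)=\alpha.$$

*Proof.* The function $\varphi\circ\Phi^{-1}$ has derivative $-\Phi^{-1}$, so it is concave. Thus $\beta_i$ is concave and lies between 0 and $\min(x,1-x)$, which makes it 1-Lipschitz.

For $|y|\le1$, the expression $x+\beta_i(x)y$ is therefore non-decreasing in both $x$ and $y$, and it fixes $x=0$ and $x=1$. The first claims follow by induction.

For $t\in[0,1]$, these properties give

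$$\{U<M_k(t)\}\subseteq\{\tilde\mu_\alpha<t\}\subseteq\{\tilde\mu_\alpha\le t\}=\{U\le M_k(t)\}.\tag{4}$$

Both probabilities in the lemma thus equal $\mathbb EM_k(\mu)$. Given $\hat d$, the sequence $M_i(\mu)$ is a martingale, so this expectation is $\alpha$. □

### 3.3 Accuracy of the Balanced Estimator

We study (3) on the normal scale. For fixed $t$, write $z_i=\Phi^{-1}(M_i(t))$ and $u_i=c_i(t-Y_i)$.

**Lemma 3.5.** *If $L\ge1$, $|z_{i-1}|\le L$ and $c_iL\le1/5$, then*

$$z_i=z_{i-1}+u_i+\tfrac12z_{i-1}u_i^2+O(L^2|u_i|^3).$$

*In particular, $|z_i-z_{i-1}-u_i|\le C_1Lu_i^2$ for an absolute constant $C_1\ge1$.*

*Proof.* Put $z=z_{i-1}$. The Mills ratio bound $\varphi(z)\le(1+|z|)\Phi(-|z|)$ shows that the first term attains the minimum defining $\beta_i$. Hence $z_i=y(u_i)$, where $y(u)=\Phi^{-1}(\Phi(z)+\varphi(z)u)$. Differentiation gives

$$y'=e^{(y^2-z^2)/2},\qquad y''=y\,(y')^2,\qquad y'''=(1+2y^2)(y')^3.$$

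While $|y-z|\le1/L$, we have $y'\le e^{3/2}<5$. Both bounds therefore hold for all $|u|\le1/(5L)$, and there $y'''=O(L^2)$. Since $|u_i|\le c_i$, Taylor's theorem applies. □

**Lemma 3.6.** *For every $K$ and every distribution on $[0,1]$, we have $\mathbb E(\tilde\mu_{1/2}-\mu)^2\le C/(K+1)$.*

*Proof.* The error is at most 2, so we may assume that $K$ exceeds an absolute constant. Condition on a value of $\hat d$ satisfying (2). For $1\le L\le K^{1/8}$, put

$$\rho=\frac1{20C_1},\qquad i_0=\lfloor\rho k\rfloor,\qquad t=\mu+\frac{4L\hat d}{\rho\sqrt k}.$$

Suppose first that $t\le1$. For $i\le i_0$, the $u_i$ are independent and satisfy

$$|u_i|\le c_i\le2K^{-3/8},\qquad \mathbb Eu_i\ge\frac{4L}{\rho k},\qquad \mathbb Eu_i^2\le\frac4k.$$

By Hoeffding's inequality and the maximal form of Bernstein's inequality, with probability at least $1-Ce^{-cL^2}$,

$$\sum_{i\le i_0}u_i^2\le5\rho\qquad\text{and}\qquad\max_{r\le i_0}\Big|\sum_{i\le r}(u_i-\mathbb Eu_i)\Big|\le\frac L4.$$

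Let $\tau$ be the first time that $|z_i|>L$ or $i=i_0$. Since $z_0=0$, on the event above Lemma 3.5 gives

$$z_\tau\ge\frac{4L\tau}{\rho k}-\frac L2.$$

This excludes $z_\tau<-L$. If $\tau=i_0\ge\rho k/2$, it gives $z_\tau>L$. So $z_\tau>L$ in either case.

As $t\ge\mu$, the sequence $M_i(t)$ is a submartingale. By (4),

$$\Pr(\tilde\mu_{1/2}>t)=\mathbb E[1-M_k(t)]\le\mathbb E[1-M_\tau(t)]\le\Phi(-L)+Ce^{-cL^2}.$$

If instead $t>1$, then $\tilde\mu_{1/2}\le t+1/(K+1)$ always. The lower tail is symmetric. Using $\hat d^{\,2}\le3/2$ and including the failure probability of (2), we obtain

$$\Pr\big(|\tilde\mu_{1/2}-\mu|>CL/\sqrt K\big)\le Ce^{-cL^2}\qquad(1\le L\le K^{1/8}).$$

Integration bounds the mean squared error by $C/K+Ce^{-cK^{1/4}}$. □

**Lemma 3.7.** *Fix $\alpha$ and let $K\to\infty$. The distribution of the $Y_i$ may vary with $K$, subject to $d^2\ge K^{-1/8}$. With $\bar Y=k^{-1}\sum_{i\le k}Y_i$,*

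$$\tilde\mu_\alpha=\bar Y-\Phi^{-1}(\alpha)\frac d{\sqrt k}+o_p\Big(\frac d{\sqrt k}\Big).$$

*Proof.* Condition on $\hat d$ satisfying (2), so that $\hat d^{\,2}/d^2=1+O(K^{-1/8})$. Fix $h\in\mathbb R$ and put $t=\mu+hd/\sqrt k$. Since $d^2\le\min(\mu,1-\mu)$, we have $t\in[0,1]$ for large $K$. Define

$$X_i=(t-Y_i)/\hat d,\qquad W_i=z_0\sqrt k+X_1+\dots+X_i.$$

Then $|X_i|\le K^{1/8}$ and $\mathbb EX_i^2=1+O(K^{-1/8})$. By the invariance principle, $W_{\lfloor kx\rfloor}/\sqrt k$ converges on $[0,1]$ to a Brownian motion with drift $h$, started at $z_0=\Phi^{-1}(\alpha)$.

Let $L=\ln K$, and let $\tau$ be the first time that $|z_i|>L$ or $k-i\le\sqrt K$. For $1\le i\le\tau$, put $N=k-i+1>\sqrt K$. Then $c_i\le K^{-1/8}$ and $u_i=X_i/\sqrt N$. Lemma 3.5 gives

$$\sqrt{N-1}\,z_i-\sqrt N\,z_{i-1}=X_i+\frac{z_{i-1}(X_i^2-1)}{2\sqrt N}+O\Big(\frac{L^2K^{3/8}}N\Big).$$

Sum over $i\le\tau$. The remainders total $O(K^{3/8}\ln^3K)$. The conditional means of the middle terms total $O(K^{3/8}\ln K)$. Their centred sum is a stopped martingale with second moment $O(K^{1/2}\ln^3K)$. Consequently,

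$$z_\tau\sqrt{k-\tau}=W_\tau+o_p(\sqrt k).\tag{5}$$

The right side is $O_p(\sqrt k)$. Whichever condition triggers $\tau$, it follows that $k-\tau=o_p(k)$, and hence $W_\tau=W_k+o_p(\sqrt k)$. The limit of $W_k/\sqrt k$ has no atom at zero. So (5) implies that $|z_\tau|\to\infty$ in probability, and that $z_\tau$ and $W_k$ have the same sign with probability tending to one.

It remains to control the steps after $\tau$. Let $\chi=\mathbf 1\{z_\tau>0\}$, and let $\mathcal F_\tau$ be the history up to $\tau$. Since $M_k(t)\in[0,1]$ and $\beta_i\le c_i$,

$$\begin{aligned}
\mathbb E\big[|M_k(t)-\chi|\,\big|\,\mathcal F_\tau\big]
&=\big|\mathbb E[M_k(t)\mid\mathcal F_\tau]-\chi\big|\\
&\le|M_\tau(t)-\chi|+|t-\mu|\sum_{i>\tau}c_i\\
&\le\Phi(-|z_\tau|)+2|h|\sqrt{(k-\tau)/k}=o_p(1).
\end{aligned}$$

Thus $M_k(t)-\mathbf 1\{W_k>0\}\to0$ in probability. By (4), the events

$$\{\tilde\mu_\alpha\le t\}\qquad\text{and}\qquad\{\bar Y-z_0\hat d/\sqrt k<t\}$$

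agree with probability tending to one. This holds for every fixed $h$, and $\sqrt k(\bar Y-\mu)/d$ is tight. Applying it on arbitrarily wide and fine finite grids of $h$ proves the lemma. □

**Theorem 3.8.** *The estimator of Definition 3.3 has the following properties.*

*(a) For every MDP, every $m\ge1$ and every $\alpha\in(0,1)$,*

$$\Pr(\tilde V_\alpha<V)=\alpha,\qquad\Pr(\tilde V_\alpha>V)=1-\alpha.$$

*(b) For every MDP and every $m\ge1$,*

$$\mathbb E(\tilde V_{1/2}-V)^2\le\frac{CH^3\lambda\ln(n\lambda)}m.$$

*(c) For every fixed MDP with $\sigma>0$ and every fixed $\alpha$, as $m\to\infty$,*

$$\tilde V_\alpha=\hat V-\Phi^{-1}(\alpha)\frac\sigma{\sqrt m}+o_p(m^{-1/2}),$$

*where $\hat V$ is the plug-in estimate from all the data.*

*Proof.* Part (a) follows from Lemmas 3.2 and 3.4, conditionally on the set of successful blocks.

For (b), $K$ is binomial with $J$ trials and success probability at least $1/2$. Hence

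$$\mathbb E\frac1{K+1}\le\frac2{J+1}\le\frac{2(\ell+b)}m\le\frac{CH\lambda\ln(n\lambda)}m.$$

Apply Lemma 3.6 and multiply by $H^2$.

For (c), write $P=P^\pi$. With $R$ fixed, the value is a smooth function on the compact set of transition matrices. Any plug-in estimate therefore equals $V+\Lambda(\hat P-P)+O(\|\hat P-P\|^2)$ for a fixed linear map $\Lambda$.

Let $\hat P_i$ be computed from the $b$ ordinary layers of the $i$-th successful block. Adding the final top layer changes it by $O(1/b)$. Thus

$$HY_i=V+\Lambda(\hat P_i-P)+e_i,\qquad\mathbb Ee_i^2=O(b^{-2}).$$

By Lemma 3.2, $\mathbb Ee_i=0$. It follows that $H^2d^2\sim\sigma^2/b$, and that the average of $e_1,\dots,e_k$ is $O_p(1/(b\sqrt k))$.

As $\lambda\to\infty$, we have $K/J\to1$ and $kb/m\to1$ in probability, while $b\to\infty$. The average of the $e_i$ is therefore $o_p(m^{-1/2})$.

The observations omitted from $\hat P_1,\dots,\hat P_k$ form two groups. The stacks and leftovers are a deterministic set of $o(m)$ layers. The other omitted layers number $o_p(m)$ and are selected independently of their values. Each group contributes $o_p(m^{-1/2})$ to the linear term of $\hat V$. Hence $H\bar Y=\hat V+o_p(m^{-1/2})$.

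Finally, $b=O(\ln^2m)$, so $d^2\ge K^{-1/8}$ with probability tending to one. Lemma 3.7 applies, with $Hd/\sqrt k=(1+o_p(1))\sigma/\sqrt m$. □

The order $H^3/m$ in (b) is the minimax rate [18]. Two consequences concern inference and the comparison of policies.

**Corollary 3.9.** *Use the same random numbers for all $\alpha$. For every $m$, the interval $[\tilde V_{1-\delta/2},\tilde V_{\delta/2}]$ contains $V$ with probability exactly $1-\delta$. If $\sigma>0$, its width is $(2\Phi^{-1}(1-\delta/2)+o_p(1))\sigma/\sqrt m$.*

*Proof.* The endpoints are ordered by Lemma 3.4. Apply parts (a) and (c). □

**Corollary 3.10.** *Theorem 3.8 also holds for $V^\pi(s_1)-V^{\pi'}(s_1)$, with $\sigma^2$ the asymptotic variance of the plug-in difference. Selecting by the sign of the balanced estimate chooses the better policy with probability at least $1/2$, for every $m$.*

*Proof.* Give each policy its own stacks in every block, and share the ordinary observations. Keep a block if both runs succeed, which has probability at least $(1-1/\lambda)^2$. Repeat the argument with $Y=(1+Y^\pi-Y^{\pi'})/2$, and rescale the output. If the true difference is positive, the estimate exceeds it with probability $1/2$ and is then positive. The negative case is symmetric. □

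Doroudi, Thomas and Brunskill [19] studied this requirement of doing no worse than a coin toss for importance sampling.

## 4 Imbalance of Estimated Optimal Values, and Countermeasures

Call an estimator *$\varepsilon$-accurate* if $\Pr(|\tilde V-V^*|<\varepsilon)\ge1/2$ in every MDP with the given $S,A,\gamma$. We assume $n\ge2$ and $|A|\ge2$.

### 4.1 Impact of the Max Operator

Give $s_1$ two actions of the form (1), with parameters $p,q\in(0,1)$. All other state-action pairs lead to the absorbing state with reward zero. Then $V^*=\max\{v(p),v(q)\}$, which ranges over $(1,H)$.

The obstruction is that an estimator balanced around the larger of the two values must also be balanced around the smaller. It then has no probability left for the interval between them.

**Theorem 4.1.**

*(a) On this family, an estimator of $V^*$ with zero imbalance almost surely lies outside $(1,H)$.*

*(b) If $\gamma\ge1/2$ and $0<\varepsilon\le H/72$, every $\varepsilon$-accurate estimator has imbalance*

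$$\eta\ge c\exp(-Cm\varepsilon^2/H^3).$$

*Proof.* We first check that, throughout the family,

$$\big|\Pr\nolimits_{p,q}(\tilde V\le V^*)-\tfrac12\big|\le\eta.\tag{6}$$

The lower bound on the probability is immediate. For the upper bound, decrease $p$ and $q$ slightly. The fixed event in (6) then implies strict underestimation, and its probability is continuous in $(p,q)$.

Fix $p$ and define

$$f(q)=\Pr\nolimits_{p,q}(\tilde V\le v(p))-\tfrac12=\sum_{i=0}^m a_i\binom mi q^i(1-q)^{m-i},\qquad|a_i|\le\tfrac12.$$

By (6), $|f(q)|\le\eta$ for $q\in[p,1)$.

If $\eta=0$, the polynomial $f$ vanishes identically. For $q<p$, comparison with (6) shows that $(v(p),v(q)]$ has probability zero. All members of the family have the same null events, and countably many such intervals cover $(1,H)$. This proves (a).

For (b), put

$$p=\frac1{2H},\qquad\Delta=\frac{9\varepsilon}{H^2}\le\frac p4,\qquad\theta=\frac{m\Delta^2}p=\frac{162\,m\varepsilon^2}{H^3}.$$

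For complex $q=x+\mathrm iy$ with $|q-p|\le2\Delta$, we have $p/2\le x\le3/8$. Therefore

$$|f(q)|\le(|q|+|1-q|)^m\le(1+y^2/x)^m\le e^{8\theta}.$$

We now use the two-constants theorem [20]. Suppose a polynomial has modulus at most $B$ on the disc $|\zeta|\le2$ and at most $\eta$ on $[0,1]$. Then its modulus at $-1$ is at most $\eta^\omega B^{1-\omega}$. Here the absolute constant $\omega\in(0,1)$ is the harmonic measure at $-1$ of the slit $[0,1]$ in the disc. Applied to $f(p+\Delta\zeta)$, this gives

$$|f(p-\Delta)|\le\eta^\omega e^{8\theta}.$$

Let $\mathcal I=(v(p),v(p-\Delta)]$. Together with (6), the last bound yields

$$\Pr\nolimits_{p,\,p-\Delta}(\tilde V\in\mathcal I)\le2\eta^\omega e^{8\theta}.$$

Now change the second parameter from $q=p-\Delta$ to $p-\Delta/2$. The likelihood ratio has second moment

$$\Big(1+\frac{\Delta^2}{4q(1-q)}\Big)^m\le e^\theta.$$

By the Cauchy–Schwarz inequality,

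$$\Pr\nolimits_{p,\,p-\Delta/2}(\tilde V\in\mathcal I)^2\le2\eta^\omega e^{9\theta}.$$

On $[p-\Delta,p]$ we have $|v'|\ge2H^2/9$. The new optimal value $v(p-\Delta/2)$ is thus at least $\varepsilon$ from both ends of $\mathcal I$. Accuracy forces $1/4\le2\eta^\omega e^{9\theta}$, which proves (b). □

Taking $\varepsilon=x\sqrt{H^3/m}$ for fixed $x$ gives $\eta\ge ce^{-Cx^2}$ for all large $m$. This applies to every estimator computed from the data, including double estimators [3].

### 4.2 A Countermeasure with the Optimal Exponent

Potential-based reward shaping [21], suggested in [4], does not change the error of the plug-in estimate. Adding $\gamma g(s')-g(s)$ to the rewards subtracts $g(s_1)$ from every policy's value under every transition matrix, including the empirical one.

The exponent in Theorem 4.1 is instead attained, up to a constant, by choosing a random endpoint of a confidence interval. Kuchibhotla, Balakrishnan and Wasserman [22] use this device to relate valid intervals to median bias.

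**Theorem 4.2.** *If $0<\varepsilon<1$ and $m\ge CH^3\varepsilon^{-2}\ln(n|A|)$, there is an $\varepsilon$-accurate estimator with imbalance at most $\exp(-cm\varepsilon^2/H^3)$.*

*Proof.* By [18], when mean rewards are known, $CH^3\varepsilon^{-2}\ln(Cn|A|/\delta)$ observations per pair suffice to estimate $V^*$ within $\varepsilon/6$ with probability $1-\delta/2$. By Hoeffding's inequality, a separate sample of this size estimates all mean rewards within $\varepsilon/(6H)$ with probability $1-\delta/2$. Such reward errors change $V^*$ by at most $\varepsilon/6$.

Splitting the data therefore gives an estimate $\bar V$ with

$$\Pr(|\bar V-V^*|>\varepsilon/3)\le\delta:=\exp(-cm\varepsilon^2/H^3)\le\tfrac12.$$

Output $\bar V\pm\varepsilon/2$, with the sign chosen by a fair coin. Outside the failure event, the error is less than $\varepsilon$ and has the sign of the coin. The imbalance is therefore at most $\delta$. □

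Where both theorems apply, the least imbalance $\eta^*$ of an $\varepsilon$-accurate estimator satisfies

$$\ln(1/\eta^*)=\Theta(m\varepsilon^2/H^3).$$

## 5 Example

We illustrate the two parts of the construction by calculation on the chain of [4]. It has 20 states, forward probability $p=0.1$ and $\gamma=0.9$. Its value is proportional to a product of 19 factors, each equal to

$$D=\frac{\gamma p}{1-\gamma+\gamma p}=\frac9{19}.$$

The only cycles are self-loops. After popping, the top observation moves forward with probability $10/19$. Take $b=1$ for illustration, so that each estimated factor uses two observations. Its distribution is as follows.

| Observations used | $\hat D=0$ | $\hat D=9/11$ | $\hat D=9/10$ | Mean |
|---|---|---|---|---|
| Two ordinary | $0.81$ | $0.18$ | $0.01$ | $\approx0.156$ |
| One from popping, one ordinary | $81/190$ | $99/190$ | $10/190$ | $9/19$ |

Popping corrects the mean exactly, but the product remains very skewed. It is zero with probability $1-(109/190)^{19}>0.9999$.

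Recursion (3) removes this imbalance. With one block, it gives $M_1(t)=1/2+(t-Y_1)/\sqrt{2\pi}$, whose expectation at $t=\mu$ is $1/2$ however skewed $Y_1$ is.

With few blocks the estimate is balanced but noisy. At $m=400$, our parameters give only three blocks even with $\lambda=2$. They were chosen to keep the proofs short, and we make no claim of practical accuracy at such sample sizes.

## 6 Conclusion and Future Work

For a fixed policy, the imbalance identified in [4] can be removed exactly. Doing so costs nothing in asymptotic variance and at most logarithmic factors in worst-case error. For the optimal value, every accurate estimator retains some imbalance, and we have determined its best exponential rate up to constants.

Several questions remain. The logarithmic factors in Theorem 3.8(b) may be removable, and better tuning is needed for moderate samples. The sharp constant in the exponent of Section 4 is unknown. It is also open whether exact balance and efficiency can coexist when the data form a single trajectory of fixed length.
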